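# How Many Sets of Probabilities Does an Ordering of Beliefs Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of sets of probability distributions ranks one sentence at least as high as another when some set in the ensemble is unanimous on the point. Snow introduced an ensemble of $N$ sets on $N$ atoms, and showed that its orderings are partial qualitative probabilities. We ask how many sets are needed for partial qualitative probabilities in general. Let $M=\binom{N}{\lfloor N/2\rfloor}$. Every non-trivial partial qualitative probability on $N$ atoms is represented by at most $M$ sets. For $N\ge4$, some need at least $M/2$ sets, even though they satisfy Scott's cancellation axiom. The worst case is therefore of order $2^N/\sqrt N$. If transitivity is dropped and dominance is kept, the worst case is exactly $M$ for odd $N\ge3$. Finally, for $N\ge6$ some complete qualitative probabilities need at least $(4/3)^{\lfloor (N-1)/5\rfloor}$ sets. The lower bounds allow the sets to be arbitrary, convex or not.

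## 1. INTRODUCTION

A believer who only compares sentences may or may not be describable by numerical probabilities. De Finetti (1937) gave simple axioms for such comparisons. Kraft, Pratt and Seidenberg (1959) found a complete ordering on five atoms which obeys those axioms and agrees with no distribution. Scott (1964) showed that on a finite domain, completeness and a cancellation axiom together yield an agreeing distribution.

For incomplete orderings, the usual model is unanimous agreement within a set of distributions. The orderings so represented are characterized by a generalized cancellation axiom (Ríos Insua, 1992; Alon and Lehrer, 2014), which is strictly stronger than Scott's (Harrison-Trainor, Holliday and Icard, 2016).

Snow (1994) argued that one set cannot describe ignorance being overcome by evidence. He proposed an *ensemble* of sets, in which the unanimity of any one set is enough for an assertion. His ensemble has one set per atom, and its orderings obey de Finetti's axioms apart from completeness. He called such orderings *partial qualitative probabilities*. Similar representations occur in decision theory (Lehrer and Teper, 2011; Hara, Ok and Riella, 2019), where the main concern is their existence.

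This paper asks how far the economy of Snow's model extends. Call the least number of sets that represent an ordering its *size*. The results just cited distinguish size one from larger sizes, and we know of no earlier estimate of how large the size can be. With $N$ atoms and $M=\binom{N}{\lfloor N/2\rfloor}$, we prove the following.

- Every non-trivial ordering that obeys Snow's consistency and dominance assumptions has size at most $M$ (Theorem 1). Some such ordering has size exactly $M$ when $N\ge3$ is odd (Theorem 2).
- For $N\ge4$, every size from $1$ to $\lceil M/2\rceil$ occurs among partial qualitative probabilities that satisfy Scott's axiom (Theorem 3).
- For $N\ge6$, some complete qualitative probability without ties has size at least $(4/3)^{\lfloor (N-1)/5\rfloor}$ (Theorem 4).
- For $N\ge3$, a partial qualitative probability of size at least $(N-1)M/(2N)$ can arise from prior ignorance after one observation, if Snow's assumptions of impartiality and recovery are not imposed (Theorem 5).

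Thus completeness and cancellation together allow a single distribution, while either one alone leaves room for exponentially many sets.

The nearest quantitative work concerns other measures of complexity. These include the length of a shortest failure of cancellation (Fishburn, 1996; Conder and Slinko, 2004) and the number of facets of an agreeing polytope (Chevyrev, Searles and Slinko, 2011). The dimension of a simple game (Taylor and Zwicker, 1999) is a closer analogue, and it too can be exponential. There, however, each component is one linear inequality, whereas one set in an ensemble may satisfy any number of them.

## 2. NOTATION AND ASSUMPTIONS ABOUT ORDERINGS

The domain has $N$ exclusive and exhaustive atoms, and a sentence is identified with a set of atoms. Following Snow, $S >e> T$ means that $S$ is asserted to be at least as credible as $T$ given evidence $e$. The evidence is fixed until Section 9.

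Vectors are indexed by atoms, and inequalities between them hold entry by entry. We write $1_S$ for the indicator of $S$, $\mathbf 1$ for the vector of ones, and $\Sigma x$ for the sum of the entries of $x$.

**Definition.** A *comparison* is a vector in $\{-1,0,1\}^N$. Its *negative set* consists of the atoms where it equals $-1$. A set $D$ of comparisons defines the ordering

$$S >e> T \quad\text{if and only if}\quad 1_S-1_T\in D .$$

We identify $D$ with its ordering, and consider five assumptions.

**O1.** (Dominance) $0\in D$, and if $x\in D$, then $D$ contains every comparison $z\ge x$.

**O2.** (Non-triviality) $-\mathbf 1\notin D$.

**O3.** (Transitivity) If $x,y\in D$ and $x+y$ is a comparison, then $x+y\in D$.

**O4.** (Completeness) For every comparison $x$, either $x\in D$ or $-x\in D$.

**O5.** (Cancellation) If $x^1,\dots,x^n\in D$ and their sum is a comparison, then the sum is in $D$.

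**Definition.** A *dominance ordering* satisfies O1 and O2. A *partial qualitative probability* satisfies O1–O3. A *complete qualitative probability* satisfies O1–O4.

## 3. COMMENTARY ON THE ASSUMPTIONS

The vector notation follows Fishburn (1996). It applies to exactly those orderings that are *quasi-additive*, meaning that atoms common to both sides can be added or removed without effect.

Snow's consistency assumption A3 says that $S >e> T$ whenever $T$ implies $S$. His dominance assumption A6 amounts to quasi-additivity, together with permission to add a new atom to the favored side or remove one from the disfavored side. The two assumptions together are therefore O1. Assumption O2 only excludes the ordering that asserts everything, which no ensemble represents.

Assumption O3 is ordinary transitivity. In one direction, $1_S-1_U=(1_S-1_T)+(1_T-1_U)$. In the other, suppose that $x$, $y$ and $x+y$ are comparisons, and let $T$ consist of the atoms where $x=-1$ or $y=1$. Then $1_T+x$ and $1_T-y$ are indicators of sentences $S$ and $U$, with $x=1_S-1_T$ and $y=1_T-1_U$.

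Snow defines a partial qualitative probability by boundedness, transitivity and quasi-additivity. Boundedness puts each unit vector in $D$, and O3 then gives the upward closure in O1. So our definition agrees with his for non-trivial orderings. We permit ties, although the examples of Theorems 3 and 4 have none.

Assumption O5 is Scott's axiom, and it implies O3. The generalized axiom also requires that $z\in D$ whenever a positive multiple of the comparison $z$ is a sum of members of $D$. Our lower bounds exploit failures of that further requirement.

## 4. ENSEMBLES AND THEIR SIZE

**Definition.** A set $K$ of probability distributions *supports* a vector $z$ if $p\cdot z\ge0$ for every $p\in K$. An *ensemble* is a non-empty family of non-empty sets of distributions. It *represents* $D$ if the comparisons supported by at least one of its sets are exactly the members of $D$. The *size* of $D$ is the least number of sets in an ensemble that represents it.

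Every ordering represented by an ensemble plainly satisfies O1 and O2.

The distributions here are those held after the evidence. Revising an ensemble of priors does not increase the number of sets, so our lower bounds apply to priors as well. When every atom gives the evidence positive probability, Bayes' formula is a bijection on distributions, and the upper bound applies to priors too.

For a finite set $X$ of real vectors, let $K(X)$ be the set of distributions $p$ with $p\cdot x\ge0$ for all $x\in X$.

**Lemma 1.** (a) Any set that supports $x^1,\dots,x^n$ also supports every $z\ge\sum_j\lambda_jx^j$, where all $\lambda_j\ge0$.

(b) If $K(X)$ supports $z$, then $z\ge\sum_{x\in X}\lambda_x x$ for some $\lambda_x\ge0$. This holds even if $K(X)$ is empty.

**Proof.** Part (a) is immediate. For (b), rescaling shows that $q\cdot z\ge0$ for every vector $q\ge0$ that has $q\cdot x\ge0$ for all $x\in X$. By Farkas' lemma, $z$ is a non-negative combination of the members of $X$ and the unit vectors. //

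## 5. EVERY DOMINANCE ORDERING HAS SIZE AT MOST $M$

One could give each member of $D$ its own set, at a cost of up to $3^N$ sets. Putting several comparisons into one set is risky, since by Lemma 1 the set must then support their combinations. The next lemma identifies a case where nothing unwanted results. A *chain* is a family of sentences totally ordered by inclusion.

**Lemma 2.** Let $X$ be a set of comparisons whose negative sets all belong to one chain. If $K(X)$ supports a comparison $z$, then either $z\ge0$ or $z\ge x$ for some $x\in X$.

**Proof.** By Lemma 1(b), $z\ge\sum_{y\in Y}\lambda_y y$ for some $Y\subseteq X$ with all $\lambda_y>0$. If $Y$ is empty, then $z\ge0$.

Otherwise, choose $x\in Y$ whose negative set $T$ is largest. Every member of $Y$ is non-negative outside $T$. Consider any atom $u$.

- If $x_u=1$, then $z_u\ge\lambda_x>0$, and so $z_u=1$.
- If $x_u=0$, then $u\notin T$, and so $z_u\ge0$.
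- If $x_u=-1$, then $z_u\ge x_u$ because $z$ is a comparison.

Hence $z\ge x$. //

**Theorem 1.** Every dominance ordering on $N$ atoms is represented by an ensemble of at most $M$ convex polytopes.

**Proof.** The subsets of an $N$-element set can be partitioned into $M$ chains (de Bruijn, Tengbergen and Kruyswijk, 1951). For each chain $\mathcal C$, let $X_{\mathcal C}$ consist of the members of $D$ whose negative set lies in $\mathcal C$. Take the ensemble of the sets $K(X_{\mathcal C})$.

Each member of $D$ lies in some $X_{\mathcal C}$, and so is supported. By Lemma 2 and O1, every comparison supported by $K(X_{\mathcal C})$ is in $D$. In particular, by O2, $K(X_{\mathcal C})$ does not support $-\mathbf 1$, and so it is not empty. //

Ensembles therefore represent exactly the dominance orderings, which include all partial qualitative probabilities.

## 6. THE BOUND IS ATTAINED WHEN $N$ IS ODD

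For a sentence $T$, let $x_T=\mathbf 1-2\cdot 1_T$. This comparison says that **not** $T$ is at least as credible as $T$.

Fix $k$ with $0<k<N$, and put $\sigma=N-2k$, so that $\Sigma x_T=\sigma$ when $T$ has $k$ atoms. For a family $\mathcal A$ of $k$-atom sentences, define the set of comparisons

$$D(k,\mathcal A)=\{x: x\ge0\}\ \cup\ \{x:\Sigma x>\sigma\}\ \cup\ \{x_T:T\in\mathcal A\}.$$

Raising an entry of $x_T$ makes its sum exceed $\sigma$, so O1 holds. Since $\Sigma(-\mathbf 1)=-N<\sigma$, O2 holds as well.

The next lemma is a midpoint argument of a kind familiar in integer programming (see Lubin, Vielma and Zadik, 2022).

**Lemma 3.** If $T$ and $T'$ are distinct members of $\mathcal A$ with an atom in common, then no set in an ensemble representing $D(k,\mathcal A)$ supports both $x_T$ and $x_{T'}$.

**Proof.** Such a set would support $z=(x_T+x_{T'})/2$, which is a comparison. It has a negative entry at the common atom, its sum is $\sigma$, and it has a zero entry because $T\ne T'$. So it belongs to none of the three parts of $D(k,\mathcal A)$. //

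**Theorem 2.** For odd $N\ge3$, the greatest size of a dominance ordering is exactly $M$. For even $N\ge4$, it lies between $MN/(N+2)$ and $M$.

**Proof.** Let $k=\lfloor N/2\rfloor+1$, and let $\mathcal A$ contain all sentences with $k$ atoms. Any two of them intersect. By Lemma 3, the size of $D(k,\mathcal A)$ is at least $\binom Nk$. This equals $M$ for odd $N$ and $MN/(N+2)$ for even $N$. Theorem 1 gives the upper bound. //

These orderings are not claimed to be transitive. We next show that requiring transitivity, or even cancellation, lowers the worst case by at most a factor of two.

## 7. PARTIAL QUALITATIVE PROBABILITIES CAN NEED $M/2$ SETS

**Theorem 3.** Let $N\ge4$. For every integer $m$ with $1\le m\le\lceil M/2\rceil$, there is a partial qualitative probability on $N$ atoms that satisfies O5 and has size exactly $m$.

**Proof.** Let $k=\lfloor N/2\rfloor$, so that $\sigma=1$ for odd $N$ and $\sigma=0$ for even $N$. For odd $N$, let $\mathcal A^*$ contain all sentences with $k$ atoms. For even $N$, fix an atom $g$, and let $\mathcal A^*$ contain the sentences with $k$ atoms that omit $g$. We consider the orderings $D(k,\mathcal A)$ with $\mathcal A\subseteq\mathcal A^*$.

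**Cancellation.** Let $z$ be a comparison that is a sum of $n$ non-zero members of $D(k,\mathcal A)$. We may assume $n\ge2$.

If $N$ is odd, every summand has sum at least $1$, so $\Sigma z\ge2>\sigma$.

If $N$ is even, every summand either has a positive sum, or is some $x_T$ and has sum zero. They cannot all be of the second kind, since then $z_g=n\ge2$. So $\Sigma z>0=\sigma$.

In both cases $z\in D(k,\mathcal A)$. Thus O5 holds, and with it O3.

**The full family.** For even $N$, any two members of $\mathcal A^*$ intersect, since each has $N/2$ of the $N-1$ atoms other than $g$. By Lemma 3, the size of $D(k,\mathcal A^*)$ is at least $\binom{N-1}{N/2}=M/2$.

For odd $N\ge5$, no three members of $\mathcal A^*$ are pairwise disjoint, since $3k>N$. By Lemma 3, each set supports at most two of the $M$ comparisons $x_T$. Again the size is at least $\lceil M/2\rceil$.

**The empty family.** We show that $D=D(k,\emptyset)$ is represented by the single set $K(D)$. That set supports every member of $D$. Let $z$ be a comparison outside $D$. Then $\Sigma z\le\sigma$, and the negative set $V$ of $z$ is not empty. Define the positive vector

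$$w=\mathbf 1+\frac{\sigma+1/2}{|V|}\,1_V .$$

Then $w\cdot z=\Sigma z-\sigma-1/2<0$. On the other hand, each $x\in D$ either is non-negative or has $\Sigma x\ge\sigma+1$. In the latter case $w\cdot x\ge\Sigma x-\sigma-1/2>0$. So $w$, once normalized, lies in $K(D)$, and $K(D)$ does not support $z$.

**Intermediate sizes.** Adding one sentence $T$ to $\mathcal A$ raises the size by at most one. Indeed, we can add $K(\{x_T\})$ to the old ensemble. This set contains the point mass at any atom outside $T$. By Lemma 2, each comparison that it supports is non-negative or at least $x_T$, and so belongs to the new ordering.

Now add the members of $\mathcal A^*$ one at a time. The size starts at $1$, ends at $\lceil M/2\rceil$ or more, and never rises by more than one. It therefore takes every value from $1$ to $\lceil M/2\rceil$. //

Since $M\sim2^N\sqrt{2/(\pi N)}$, Theorems 1 and 3 determine the order of the worst case. On twenty atoms, 184,756 sets always suffice, and 92,378 are sometimes necessary.

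## 8. COMPLETE QUALITATIVE PROBABILITIES CAN NEED EXPONENTIALLY MANY SETS

The midpoint argument is unavailable for complete orderings. Suppose that $x,y\in D$ and that $z=(x+y)/2$ is a comparison. Then $u=(x-y)/2$ is also a comparison, and $z=y+u=x+(-u)$. By O4 and O3, $z\in D$.

We use conflicts among four comparisons instead. The following vectors express the four comparisons in the example of Kraft, Pratt and Seidenberg (1959):

$$
\begin{aligned}
t_1&=(1,-1,-1,0,0), & t_2&=(-1,-1,1,1,0),\\
t_3&=(-1,1,-1,0,1), & t_4&=(1,1,1,-1,-1).
\end{aligned}
$$

They sum to zero. Breaking the ties of an additive ordering in a non-additive way is a standard source of such examples (see also Edelman, Gvozdeva and Slinko, 2011). Our task is to combine many copies so that their costs multiply.

For $v\in\{-1,0,1\}^5$, define

$$f_1(v)=v_1+v_2+2v_4,\qquad f_2(v)=v_1+v_3+2v_5,\qquad h(v)=v_1v_2v_3 .$$

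Call $v$ *balanced* if $f_1(v)=f_2(v)=0$. Each $t_a$ is balanced and has $h(t_a)=1$.

**Lemma 4.** A balanced vector $v$ has $h(v)=0$ only if $v=0$. If $v$, $w$ and $v+w$ are balanced vectors in $\{-1,0,1\}^5$, then $h(v+w)=h(v)+h(w)$.

**Proof.** In a balanced vector, the first three entries have the same parity, and they determine the last two. So either the vector is zero, or its first three entries are all $\pm1$. This proves the first claim.

The second claim is clear if $v$ or $w$ is zero. Otherwise $v_1+w_1$ is even, so the balanced vector $v+w$ is zero. Then $h(v)+h(w)=h(v)+h(-v)=0$. //

**Theorem 4.** Let $N\ge6$ and $r=\lfloor(N-1)/5\rfloor$. There is a complete qualitative probability on $N$ atoms, with no ties between distinct sentences, whose size is at least $(4/3)^r$.

**Proof.** Divide the atoms into $r$ blocks of five, one further atom $o$, and at most four spare atoms. Write $x^{(i)}$ for the part of a comparison $x$ in block $i$. Assign to $x$ the following list of *scores*:

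(1) for $i=1,\dots,r$ in turn, the three numbers $f_1(x^{(i)})$, $f_2(x^{(i)})$ and $h(x^{(i)})+x_o$;

(2) the number $-x_o$;

(3) the entries of $x$ at the spare atoms, in a fixed order.

Let $D$ consist of $0$ and the comparisons whose first non-zero score is positive.

**Completeness.** Suppose all scores of $x$ vanish. Then $x_o=0$, the spare entries are zero, and each block is zero by Lemma 4. So $x=0$. Every score changes sign when $x$ does. Hence for $x\ne0$, exactly one of $x$ and $-x$ is in $D$. This gives O4 and the absence of ties.

**Transitivity.** Let $x,y\in D$ be non-zero, with $x+y$ a comparison. Let $j$ be the first position at which either has a non-zero score. At position $j$, both scores are non-negative and at least one is positive.

At every position up to and including $j$, the score of $x+y$ is the sum of the scores of $x$ and $y$. This is clear for the linear scores. Suppose the third score of block $i$ occupies such a position. The first two scores of that block come earlier, so they vanish for both $x$ and $y$. Thus $x^{(i)}$, $y^{(i)}$ and their sum are balanced, and Lemma 4 applies.

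The first non-zero score of $x+y$ is therefore at position $j$, and it is positive. This gives O3.

**Dominance and non-triviality.** Every unit vector is in $D$:

- For the first, second or fourth atom of a block, the first non-zero score is $f_1$ of that block.
- For the third or fifth atom, it is $f_2$ of that block.
- For $o$, it is the third score of the first block.
- For a spare atom, it is the entry at that atom.

In each case the score is positive. Raising entries one step at a time and using O3 gives O1. Since $\mathbf 1\in D$ and there are no ties, O2 holds.

**Size.** For each word $a=(a_1,\dots,a_r)\in\{1,2,3,4\}^r$, let $y_a$ be the comparison with $t_{a_i}$ in block $i$, with $-1$ at $o$, and with zeros at the spare atoms. All its scores in group (1) vanish, and its next score is $1$. So all $4^r$ comparisons $y_a$ are in $D$.

Let $K$ be a set in an ensemble representing $D$, and let $W$ be the set of words $a$ such that $K$ supports $y_a$. Suppose that four words in $W$ share their first $i-1$ letters and have four different letters in place $i$. Define a comparison $z$ as follows:

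- in blocks before $i$, it agrees with the four comparisons;
- in block $i$, it is zero;
- in blocks after $i$, every entry is $1$;
- it is $-1$ at $o$, and zero at the spare atoms.

Since $t_1+t_2+t_3+t_4=0$, the vector $z$ is at least the average of the four comparisons. By Lemma 1(a), $K$ supports $z$. But the first non-zero score of $z$ is the third score of block $i$, which is $0+z_o=-1$. So $z\notin D$, a contradiction.

Every prefix therefore has at most three possible next letters within $W$, and so $|W|\le3^r$. Each of the $4^r$ comparisons $y_a$ must be supported by some set, so there are at least $(4/3)^r$ sets. //

## 9. A NOTE ON IGNORANCE

The orderings in Snow's model have a special history, since they emerge from ignorance. His assumption A1 requires that, with no evidence, only the comparisons $z\ge0$ be asserted. It might be hoped that this history keeps the size small, at least if the ordering must stay transitive as the evidence varies. It does not.

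Call evidence $e$ *positive* if $p(e\mid u)>0$ for every atom $u$.

**Theorem 5.** For $N\ge3$, there is an ensemble of sets of priors such that:

(i) with no evidence, it asserts only comparisons $z\ge0$;

(ii) after any positive evidence, its ordering is a partial qualitative probability;

(iii) after some positive evidence, its ordering has size at least $(N-1)M/(2N)$.

**Proof.** Fix an atom $g$, let $k=\lceil N/2\rceil$, and let $\mathcal A$ contain the sentences with $k$ atoms that omit $g$. Any two of them intersect, and

$$|\mathcal A|=\binom{N-1}{k}=\frac{\lfloor N/2\rfloor}{N}\,M\ \ge\ \frac{N-1}{2N}\,M .$$

For $T\in\mathcal A$, let $v_T$ be $x_T$ with its entry at $g$ changed from $1$ to $2$. The ensemble consists of the sets $K(\{v_T\})$, each of which contains the point mass at $g$.

Write $Lz$ for the vector with entries $p(e\mid u)\,z_u$. With no evidence, take $Lz=z$. By Bayes' formula and Lemma 1, a comparison $z$ is asserted exactly when

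$$Lz\ge\lambda v_T\quad\text{for some }T\in\mathcal A\text{ and }\lambda\ge0 .$$

If $z$ has a negative entry, then $\lambda>0$. In that case $z$ equals $1$ at all $N-k$ atoms outside $T$, including $g$.

(i) With no evidence, the entry at $g$ gives $\lambda\le1/2$. Every entry of $z$ is then at least $-1/2$, so $z\ge0$.

(ii) Assumptions O1 and O2 hold for every ensemble. Let $x$ and $y$ be asserted, with $x+y$ a comparison. They cannot both have negative entries, since their sum would then be $2$ at $g$. So one of them is non-negative, and $x+y$ is asserted by O1.

(iii) Let $p(e\mid g)=1$, and let $p(e\mid u)=1/2$ for every other atom. Then $Lx_T=v_T/2$, so every $x_T$ with $T\in\mathcal A$ is asserted. For distinct $T,T'\in\mathcal A$, the comparison $(x_T+x_{T'})/2$ has a negative entry and fewer than $N-k$ entries equal to $1$. It is therefore not asserted. No set in any ensemble representing this ordering can support two of the $x_T$, so the size is at least $|\mathcal A|$. //

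This ensemble singles out the atom $g$, and it is not offered as a model of Snow's assumptions A4 (impartiality) and A5 (recovery from ignorance). It shows that ignorance, dominance and transitivity alone do not account for the small number of sets in his model.

## 10. CONCLUSIONS

Ensembles can represent every non-trivial partial qualitative probability, and the number of sets needed in the worst case is of order $2^N/\sqrt N$. For $N\ge4$, the step from one set to two is the first in a strict hierarchy with at least $\lceil M/2\rceil$ and at most $M$ levels. Scott's axiom does not change that order of growth, and completeness does not prevent exponential growth.

Two gaps remain. For partial qualitative probabilities, we have not decided where the worst case lies between $M/2$ and $M$. For complete ones, the base of the exponential is only known to lie between $(4/3)^{1/5}\approx1.059$ and $2$.

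## References

Alon, S. and E. Lehrer (2014). Subjective multi-prior probability: a representation of a partial likelihood relation. *Journal of Economic Theory* 151, 476–492.

Chevyrev, I., D. Searles and A. Slinko (2011). On the number of facets of polytopes representing comparative probability orders. arXiv:1103.3938.

Conder, M. and A. Slinko (2004). A counterexample to Fishburn's conjecture on finite linear qualitative probability. *Journal of Mathematical Psychology* 48, 425–431.

de Bruijn, N. G., C. van Ebbenhorst Tengbergen and D. Kruyswijk (1951). On the set of divisors of a number. *Nieuw Archief voor Wiskunde* (2) 23, 191–193.

de Finetti, B. (1937). La prévision: ses lois logiques, ses sources subjectives. *Annales de l'Institut Henri Poincaré* 7, 1–68.

Edelman, P. H., T. Gvozdeva and A. Slinko (2011). Simplicial complexes obtained from qualitative probability orders. arXiv:1108.3700.

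Fishburn, P. C. (1996). Finite linear qualitative probability. *Journal of Mathematical Psychology* 40, 64–77.

Hara, K., E. A. Ok and G. Riella (2019). Coalitional expected multi-utility theory. *Econometrica* 87, 933–980.

Harrison-Trainor, M., W. H. Holliday and T. F. Icard (2016). A note on cancellation axioms for comparative probability. *Theory and Decision* 80, 159–166.

Kraft, C. H., J. W. Pratt and A. Seidenberg (1959). Intuitive probability on finite sets. *Annals of Mathematical Statistics* 30, 408–419.

Lehrer, E. and R. Teper (2011). Justifiable preferences. *Journal of Economic Theory* 146, 762–774.

Lubin, M., J. P. Vielma and I. Zadik (2022). Mixed-integer convex representability. *Mathematics of Operations Research* 47, 720–749.

Ríos Insua, D. (1992). On the foundations of decision making under partial information. *Theory and Decision* 33, 83–100.

Scott, D. (1964). Measurement structures and linear inequalities. *Journal of Mathematical Psychology* 1, 233–247.

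Snow, P. (1994). Ignorance and the expressiveness of single- and set-valued probability models of belief. *Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.6845.

Taylor, A. D. and W. S. Zwicker (1999). *Simple Games*. Princeton University Press.
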